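# False Discovery Rate of Off-Policy Evaluation from Dependent Samples: Sharp Bounds for Standardized Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing each doubly robust score by its conditional standard deviation makes an *off-policy evaluation* (OPE) statistic asymptotically standard normal, even when the behavior policy does not converge. This study asks whether $m$ such statistics, each comparing a new policy with the existing one, can be passed to the *Benjamini–Hochberg* (BH) procedure. For comparisons with a shared control, they can when the behavior policy converges. We show that in general they cannot, although every conditional correlation stays positive. Suppose that no action is ever more than $\kappa$ times as likely as another. Then the worst limiting *false discovery rate* (FDR) at nominal level $\alpha$ is, up to universal constants,

$$\min\Big\{1,\ \alpha\log m,\ \alpha\kappa\log\Big(e+\frac1{\alpha\kappa}\Big)\Big\},$$

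provided that $\kappa$ and $\log m/\log(1/\alpha)$ exceed a universal constant. In particular, the logarithmic correction designed for arbitrarily dependent $p$-values is needed for standardized martingales. As $m$ grows, the FDR can tend to one under an algorithm that inspects the data once and randomizes almost uniformly in every period.

## 1 Introduction

Data collected by a *multi-armed bandit* algorithm are often reused to decide whether a new policy would outperform the existing one. The algorithm reacts to earlier rewards, so the usual test statistics need not be asymptotically normal. Kato (2020) resolves this problem with a *standardized martingale*, in which each score is divided by an estimate of its conditional standard deviation. The resulting statistic is asymptotically standard normal without any convergence of the behavior policy.

In applications, one log is used to screen many candidate policies. Screening procedures depend on the joint law of the statistics, whereas standardization fixes only their variances. The algorithm still controls their correlations. One might expect this to be harmless when all candidates are compared with the same existing policy, because the correlations are then positive in every period. Indeed, comparison with a shared control is a standard example in which the BH procedure is valid without correction (Benjamini and Yekutieli, 2001).

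We show that this expectation is wrong, and we determine the size of the error. An algorithm can make arms that currently have similar statistics move together. This gives BH many separate opportunities for a false discovery, at different thresholds. Their number is limited both by the number of candidates and by how strongly the control may be oversampled.

**Contributions and Organization of this Paper:** After the setting (Section 2) and the converging case (Section 3), Section 4 presents three contributions. First, for general contextual OPE, we prove an FDR bound that does not depend on $m$ and requires only a positive lower bound on the conditional correlations. Second, we determine the worst-case FDR in the shared-control design up to universal constants. Third, for the family-wise error rate, we show that Šidák's critical value remains valid and that Dunnett's does not. Section 5 describes the algorithm that attains the FDR lower bound.

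**Additional Related Work:** Standardization also appears in Lehmacher and Wassmer (1999), Luedtke and van der Laan (2016), Hadad et al. (2021), Bibaut et al. (2021), and Zhan et al. (2021). For one bounded mean, Martinez-Taboada and Ramdas (2026) combine finite-sample validity with Gaussian efficiency. These guarantees concern one parameter at a time. Multivariate martingale limit theorems, such as those of Fang, Koike and Su (2026), compare a martingale with a normal law of fixed covariance. In our problem, the accumulated covariance remains random.

Under arbitrary dependence, Benjamini and Yekutieli (2001) bound the FDR by $\alpha\sum_{n\le m}1/n$. Hommel (1983) and Guo and Rao (2008) show that this bound is attained by specially constructed joint laws. To our knowledge, it was not known that its order can be attained by positively correlated martingales, or by a bandit experiment. Jamieson and Jain (2018), Xu, Wang and Ramdas (2021), and Imbens et al. (2026) develop tests for many adaptively sampled arms. Xu, Wang and Ramdas avoid dependence corrections by using $e$-values.

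Our proofs use mixtures of exponential martingales (Robbins, 1970), a truncated second-moment argument of the kind used for branching Brownian motion (Bramson, 1978), and the comparison argument of Slepian (1962).

## 2 Problem Setting

### 2.1 Data Generating Process

In period $t=1,\dots,T$, we observe a covariate, an action from a finite set, and a reward:

$$(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a\mid x,\Omega_{t-1})\,p(y\mid a,x).$$

Here $\Omega_{t-1}$ is the history and $\pi_t$ is the known *behavior policy*. The algorithm that generates $\pi_t$ may depend on $T$. Let $f^*(a,x)$ be the conditional mean reward.

### 2.2 Off-Policy Evaluation of Many Policies

Let $\pi^{\mathrm e}_0$ be the existing policy and $\pi^{\mathrm e}_1,\dots,\pi^{\mathrm e}_m$ the candidates, with $m\ge2$. Let $\Delta_j$ be the expected reward of $\pi^{\mathrm e}_j$ minus that of $\pi^{\mathrm e}_0$. We test the hypotheses $\Delta_j\le0$, and $\mathcal H_0$ denotes the set of true ones. Define

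$$D_{t,j}(f)=\sum_a\big(\pi^{\mathrm e}_j-\pi^{\mathrm e}_0\big)(a\mid X_t)\left\{f(a,X_t)+\frac{\mathbb 1[A_t=a]\,(Y_t-f(a,X_t))}{\pi_t(a\mid X_t,\Omega_{t-1})}\right\}$$

and $\sigma^2_{t,j}=\operatorname{Var}(D_{t,j}(f^*)\mid\Omega_{t-1})$. Given estimators $\hat f_{t-1}$ of $f^*$ and $g_{t,j}$ of $\sigma^2_{t,j}$, the standardized statistic and its $p$-value are

$$Z_j=\frac1{\sqrt T}\sum_{t=1}^T\frac{D_{t,j}(\hat f_{t-1})}{\sqrt{g_{t,j}}},\qquad p_j=\bar\Phi(Z_j).$$

This is the construction of Kato (2020), applied to a difference of two policies.

**Assumption 1.** Uniformly in $t$ and $T$, the rewards and the ratios $\pi^{\mathrm e}_j/\pi_t$ are bounded, and $\sigma_{t,j}$ is bounded away from zero.

**Assumption 2.** The estimators are $\Omega_{t-1}$-measurable, $\hat f_{t-1}$ and $1/g_{t,j}$ are uniformly bounded, and for all $a$ and $j$,

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\big(\hat f_{t-1}-f^*\big)^2(a,X_t)+\big(g_{t,j}-\sigma_{t,j}^2\big)^2\Big]\to0.$$

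Independent evaluation data may be included in $\Omega_0$. The oracle quantities are

$$z_{t,j}=\frac{D_{t,j}(f^*)-\Delta_j}{\sigma_{t,j}},\qquad S_j=\frac1{\sqrt T}\sum_{t=1}^Tz_{t,j},\qquad \rho_t(i,j)=\mathbb E[z_{t,i}z_{t,j}\mid\Omega_{t-1}].$$

**Lemma 1.** *Under Assumptions 1 and 2, $S_j\xrightarrow{\mathrm d}\mathcal N(0,1)$. Moreover, $Z_j\le S_j+o_{\mathrm p}(1)$ if $\Delta_j\le0$, and $Z_j=S_j+o_{\mathrm p}(1)$ if $\Delta_j=0$.*

*Proof.* The $z_{t,j}$ are bounded martingale differences with conditional variance one, so the martingale central limit theorem applies (Brown, 1971). The variables $(D_{t,j}(\hat f_{t-1})-\Delta_j)/\sqrt{g_{t,j}}-z_{t,j}$ are also martingale differences. They are bounded by a constant multiple of $\sum_a|\hat f_{t-1}-f^*|(a,X_t)+|g_{t,j}-\sigma^2_{t,j}|$. Hence their sum divided by $\sqrt T$ tends to zero in $L^2$. ∎

The BH procedure (Benjamini and Hochberg, 1995) finds the largest $\hat n$ with $p_{(\hat n)}\le\alpha\hat n/m$ and rejects the hypotheses with the $\hat n$ smallest $p$-values. If no such index exists, then $\hat n=0$. The FDR is the expectation of the number of rejections in $\mathcal H_0$ divided by $\max\{\hat n,1\}$.

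**Notations:** The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Throughout, $0<\alpha\le1/2$ and $\tau=\log(1/\alpha)$. The limit $T\to\infty$ is always taken first, with $m$ fixed.

### 2.3 Policy Updating with a Shared Control

The *shared-control design* has no covariates. The actions are $0,1,\dots,m$, and $\pi^{\mathrm e}_j$ always chooses $j$. We call action $0$ the *control* and the other actions *arms*. Rewards have unit variance and are bounded by a fixed constant that is at least one. In this design,

$$z_{t,j}=\left(\frac{\mathbb 1[A_t=j]}{\pi_t(j)}-\frac{\mathbb 1[A_t=0]}{\pi_t(0)}\right)\frac{Y_t-f^*(A_t)}{\sqrt{1/\pi_t(j)+1/\pi_t(0)}}.$$

Therefore, for $i\ne j$,

$$\rho_t(i,j)=\beta_{t,i}\beta_{t,j},\qquad \beta_{t,j}=\sqrt{\frac{\pi_t(j)}{\pi_t(j)+\pi_t(0)}}.\tag{1}$$

For $\kappa\ge1$, let $\mathcal B_\kappa$ be the class of algorithms with $\pi_t(a)\le\kappa\,\pi_t(a')$ for all $t,a,a'$. In this class, every action has probability at least $1/(1+m\kappa)$. Thus Assumption 1 holds, and running sample means and variances, with a floor on $g_{t,j}$, satisfy Assumption 2. For any choice of estimators that satisfies Assumption 2 throughout this class, define

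$$F(m,\kappa,\alpha)=\sup_{\text{reward laws}}\ \limsup_{T\to\infty}\ \sup_{\mathcal B_\kappa}\ \mathrm{FDR}.$$

All our lower bounds use *identical actions*, meaning that every reward is uniform on $\{-1,1\}$. The FDR is then the probability of making any rejection.

## 3 Multiple Testing under a Converging Policy

We first recall the classical guarantees.

**Proposition 1** (Benjamini and Yekutieli, 2001, Theorems 1.2 and 1.3 and Section 3.1). *For one-sided tests based on a normal vector with nonnegative correlations, BH has FDR at most $\alpha$. For valid $p$-values with arbitrary dependence, it has FDR at most $\alpha\sum_{n=1}^m1/n$.*

Suppose that an algorithm in $\mathcal B_\kappa$ converges in probability to a fixed policy. By (1) and the martingale central limit theorem, $(S_1,\dots,S_m)$ converges to a normal vector with positive correlations. The $p$-values with $\Delta_j\ne0$ converge to $0$ or $1$. Hence the limiting FDR is at most $\alpha$, for every $m$ and $\kappa$. Without convergence, only the second part of Proposition 1 is available.

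## 4 Multiple Testing under Sequential Policy Updating

### 4.1 Strategy

Both our upper and lower bounds use the function

$$\psi(x)=\int_0^\infty\lambda\,e^{\lambda x-\lambda^2/2}\,d\lambda .$$

It is comparable to $1/\bar\Phi(x)$ for $x\ge0$ (Lemma 3). Thus a reciprocal $p$-value is comparable to a mixture of exponential martingales. Each unit interval of $\lambda^2$ can contribute an amount of order $\alpha$ to the FDR.

Two effects limit the range of $\lambda^2$. Values far beyond $\log m$ correspond to $p$-values smaller than BH needs. Also, if all correlations are at least $\rho$, the average over $j$ of the exponential martingales is typically near zero once $\lambda^2\gg1/\rho$. The upper bound makes the second effect precise. The lower bound constructs an algorithm that uses a constant fraction of the remaining range.

### 4.2 Upper Bound: Case with Positive Conditional Correlations

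The first theorem allows covariates and arbitrary evaluation policies.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\rho_t(i,j)\ge\rho>0$ for all $t$ and all $i,j\in\mathcal H_0$. Then*

$$\limsup_{T\to\infty}\mathrm{FDR}\le\min\left\{\alpha(1+\log m),\ \frac{2\alpha}\rho\Big(10+4\log_+\frac\rho{2\alpha}\Big)\right\}.$$

The first term is the Benjamini–Yekutieli bound. The second does not depend on $m$. The proof is in Appendix B.

### 4.3 Worst-Case FDR with a Shared Control

The next theorem shows that both terms have the correct order.

**Theorem 2** (Worst-Case FDR). *Let $L=\min\{\log m,\ \kappa\log(e+1/(\alpha\kappa))\}$. There are universal constants $c,C_0>0$ such that*

$$c\,\min\{1,\alpha L\}\ \le\ F(m,\kappa,\alpha)\ \le\ \min\{1,56\,\alpha L\}.$$

*The upper bound always holds. The lower bound holds whenever $\kappa\ge C_0$ and $m\ge\alpha^{-C_0}$, and it is attained with identical actions.*

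Some restriction on the lower bound is necessary: $\kappa=1$ forces uniform allocation, and then $F\le\alpha$. For a fixed target FDR, the required correction has a simple form with no side conditions.

**Theorem 3** (Required Correction). *For every $q\in(0,1)$, there are $c_q,C_q>0$ such that*

$$\alpha\min\{\kappa,\log m\}\le c_q\ \Longrightarrow\ F\le q,\qquad \alpha\min\{\kappa,\log m\}\ge C_q\ \Longrightarrow\ F>q.$$

The failure requires neither poor exploration nor frequent feedback.

**Theorem 4** (One Interim Look). *Fix $\alpha$ and $\epsilon\in(0,1)$. For all sufficiently large $m$, there is an algorithm in the shared-control design such that:*

1. *it inspects the data only once;*
2. *in every period, every action has probability at least $(1-\epsilon)/(m+1)$;*
3. *with identical actions, $\liminf_{T\to\infty}\mathrm{FDR}\ge1-\epsilon$.*

The proofs of Theorems 2–4 are in Appendix D.

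**Remark 1** (Scope). The constants are not optimized. By Theorem 1, an FDR near one requires $\log m$ to be at least of order $1/\alpha$. Our algorithms are designed to be unfavorable, and we make no claim about specific algorithms such as Thompson sampling. The results describe what can be guaranteed when the updating rule is unrestricted.

### 4.4 Family-Wise Error Rate

Two classical rules reject hypothesis $j$ when $Z_j$ exceeds a common critical value. The value of Šidák (1967) is $c^{\mathrm S}=\Phi^{-1}((1-\alpha)^{1/m})$. The value of Dunnett (1955), computed from the realized correlations, is the $(1-\alpha)$-quantile $c^{\mathrm D}$ of the largest coordinate of $\mathcal N(0,T^{-1}\sum_t\rho_t)$. Both are valid in the setting of Section 3.

**Theorem 5.**

*(i) Suppose that Assumptions 1 and 2 hold and that $\rho_t(i,j)\ge0$ on $\mathcal H_0$. Then $\limsup_T\mathbb P(\max_{j\in\mathcal H_0}Z_j>c^{\mathrm S})\le\alpha$.*

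*(ii) For every $\kappa>1$, there are algorithms in $\mathcal B_\kappa$ with one interim look such that, with identical actions, $\lim_{m\to\infty}\liminf_T\mathbb P(\max_jZ_j>c^{\mathrm D})=1$.*

The proof is in Appendix E.

## 5 Main Algorithm: Cluster Splitting

This section works in the shared-control design with identical actions and $\kappa\ge7$. We specify $\pi_t$ by *weights* proportional to it. The control always has weight $\kappa$, and each arm has weight $1$ or $\kappa$, so the algorithm belongs to $\mathcal B_\kappa$. At time $r\in[0,1]$, the *position* of arm $j$ is

$$B_j(r)=T^{-1/2}\sum_{t\le rT}z_{t,j}.$$

The algorithm can compute this quantity because $f^*=0$.

Although there is only one control, a time-varying allocation can give each of many groups of arms its own common factor.

**Lemma 2** (Cluster Schedule). *Fix disjoint sets of arms, called clusters, a time interval of length $h$, and $\delta\in(0,1/32]$. There is a deterministic schedule of weights on this interval under which the increments of $(B_1,\dots,B_m)$ converge to a nondegenerate centered normal vector. For arms $j$ in clusters $Q$, the limiting increments are jointly distributed as*

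$$\sqrt h\,\Big(\sqrt\gamma\,W+\sqrt\delta\,U_Q+\sqrt{1-\gamma-\delta}\,\xi_j\Big).\tag{2}$$

*Here $W$, the $U_Q$, and the $\xi_j$ are independent standard normal variables. The number $\gamma$ depends only on $\kappa$ and $\delta$, and $\gamma\le2/\kappa+256\delta^2$.*

*Proof.* Let $b=(1+\kappa)^{-1/2}$, so that $(2^{-1/2}-b)^2\ge1/8$. Choose $d\le1/2$ with $d(1-d)(2^{-1/2}-b)^2=\delta$. Then $d\le16\delta$.

Consider the distribution on patterns in which each cluster is independently "on" with probability $d$. Divide the interval among the patterns in proportion to their probabilities. During a pattern, arms in clusters that are on have weight $\kappa$, and all other arms have weight $1$.

By (1), $\beta_{t,j}$ equals $2^{-1/2}$ for weight $\kappa$ and $b$ for weight $1$. The time-averaged correlation is therefore

$$\gamma=\big(b+d(2^{-1/2}-b)\big)^2\le2b^2+d^2$$

between clusters, and $\gamma+\delta$ within a cluster. Each matrix $\rho_t$ dominates $I/2$. The summands are bounded and independent across periods, so the multivariate central limit theorem applies. ∎

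The algorithm has two tuning parameters, a large constant $s$ and a scale $u$. Put $\ell=\sqrt u$ and

$$s_k=(65/64)^ks,\qquad v_k=e^{-s_k},\qquad K=\min\{k:\ s_k\ge s+\sqrt s+\tau\},$$

$$\delta_k=\frac1{s_k^2}+\frac{33s_K}u,\qquad h_k=\frac{s_k}{4u\delta_k},\qquad r_k=1-\sum_{i=1}^kh_i.$$

Because $\sum_{i\le k}s_i\le65s_k$, we have $1/2<r_K<\dots<r_0=1$. Define the *potential* of a set $Q$ of arms by

$$V_r(Q)=\frac{e^{-2}v_0\,\alpha}m\sum_{j\in Q}\int_\ell^{\sqrt2\ell}\lambda\,e^{\lambda B_j(r)-\lambda^2r/2}\,d\lambda.$$

To *cut a set at level $v$*, first sort its arms by position into the bins $[n/\ell,(n+1)/\ell)$, $n\in\mathbb Z$. Within each bin, add arms in order of index and close a cluster whenever its potential reaches $v$. Discard the incomplete remainder of each bin.

> **Algorithm 1** (Cluster Splitting)
>
> 1. Until time $r_K$, give every arm weight $1$.
> 2. At time $r_K$, keep the arms with position in $[\ell/4,3\ell]$ and cut this set at level $v_K$.
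> 3. For $k=K,K-1,\dots,1$:
>    - On $(r_k,r_{k-1}]$, run the schedule of Lemma 2 for the current clusters with $\delta=\delta_k$.
>    - In each cluster, keep the arms whose increment over this interval is at most $\sqrt2\ell h_k+\sqrt{h_ks_k}$ in absolute value. Cut them at level $v_{k-1}$. The pieces are the new clusters.
>
> A discarded arm has weight $1$ for the rest of the experiment.

**Proposition 2.** *There are constants $C_s\ge1$ and $\epsilon_s$, depending only on $s$ and with $\epsilon_s\to0$ as $s\to\infty$, such that the following holds for all sufficiently large $s$. If*

$$C_s\tau\le u\le\min\Big\{\frac{\log m}{12},\ \frac{\kappa\tau}{16}\Big\},\tag{3}$$

*then under Algorithm 1,*

$$\liminf_{T\to\infty}\mathrm{FDR}\ \ge\ \frac{1-\epsilon_s}{\exp\big(4u/\kappa+C_s\tau^2/u\big)+C_s/(\alpha u)}.\tag{4}$$

The proof is in Appendix C.

**Remark 2** (Role of Splitting). One cluster remaining at time $1$ forces a rejection. The common factors concentrate the expected potential in a few clusters. Potential beyond the rejection threshold is wasted, so the algorithm splits clusters before they reach that threshold. This requires only $K=O(1+\log(1+\tau))$ looks at the data.

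## 6 Conclusion

Standardization makes each OPE statistic asymptotically normal, but it does not preserve the positive dependence that justifies the BH procedure. With a shared control, the nominal level must be divided by a quantity of order $\min\{\kappa,\log m\}$, and this order is sufficient. The leading constant remains open, as does the exact order of $F$ when $\kappa<C_0$ or $m<\alpha^{-C_0}$.

## Broader Impact

Adaptive A/B tests and multi-arm trials often combine a bandit-robust statistic with a standard multiplicity adjustment. Our results show that this combination needs its own justification. Bonferroni's rule and the Benjamini–Yekutieli correction remain valid. Limiting the oversampling of the control gives an FDR guarantee that does not deteriorate with the number of candidates.

## References

- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57.
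- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 29.
- Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. (2021). Post-contextual-bandit inference. arXiv:2106.00418.
- Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.*, 31.
- Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.*, 42.
- Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *J. Amer. Statist. Assoc.*, 50.
- Fang, X., Koike, Y., and Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
- Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference*, 138.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 118.
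- Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.*, 25.
- Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S., and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.
- Jamieson, K. and Jain, L. (2018). A bandit approach to sequential experimental design with false discovery control. *NeurIPS*.
- Kato, M. (2020). Confidence interval for off-policy evaluation from dependent samples via bandit algorithm: approach from standardized martingales. arXiv preprint.
- Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics*, 55.
- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
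- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62.
- Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41.
- Xu, Z., Wang, R., and Ramdas, A. (2021). A unified framework for bandit multiple testing. *NeurIPS*.
- Zhan, R., Hadad, V., Hirshberg, D. A., and Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. arXiv:2106.02029.

## A Preliminaries

We use $\bar\Phi(x)\le\frac12e^{-x^2/2}$ and the Mills ratio bounds $x/(1+x^2)\le\bar\Phi(x)/\phi(x)\le1/x$ for $x>0$.

**Lemma 3.** *The function $\psi$ is continuous and increasing. It satisfies $\bar\Phi(x)\psi(x)\le1$ for all $x$, and $\bar\Phi(x)\psi(x)\ge1/4$ for $x\ge0$.*

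*Proof.* Continuity and monotonicity follow from the definition. Integration gives $\psi(x)=1+x\Phi(x)/\phi(x)$, which is at most one for $x\le0$. For $x\ge0$, the Mills ratio bounds give

$$1-\frac{\Phi(x)}{1+x^2}\le\bar\Phi(x)\psi(x)\le\bar\Phi(x)+\Phi(x)=1.$$

Since $\Phi(x)\le0.5+0.4x$, we have $\Phi(x)/(1+x^2)\le0.7$. ∎

We also use two elementary facts about a centered normal pair $(\xi,\xi')$. Write $\mathcal E_\lambda(\xi)=\exp(\lambda\xi-\lambda^2\operatorname{Var}(\xi)/2)$.

- **Tilting.** Under the probability measure with density $\mathcal E_\lambda(\xi)$, the variable $\xi'$ is normal with unchanged variance and mean $\lambda\operatorname{Cov}(\xi,\xi')$.
- **Products.** $\mathbb E[\mathcal E_\lambda(\xi)\mathcal E_{\lambda'}(\xi')]=\exp(\lambda\lambda'\operatorname{Cov}(\xi,\xi'))$.

## B Proof of Theorem 1

We may assume that $\mathcal H_0$ is nonempty. If $j$ is rejected, then $p_j\le\alpha\hat n/m\le\alpha$. Hence the false discovery proportion is at most

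$$\sum_{j\in\mathcal H_0}\frac{\mathbb 1[p_j\le\alpha]}{\lceil mp_j/\alpha\rceil}.$$

Each summand is a bounded nonincreasing step function of $p_j$, with integral $(\alpha/m)\sum_{n\le m}1/n$ over $(0,1)$. Lemma 1 now gives the first bound. We turn to the second.

### Step 1: Reduction to Mixture Martingales

Put $x=2\alpha/\rho$. We may assume $x<1$, since otherwise the bound exceeds one. A rejected $j$ has $Z_j\ge0$, so Lemma 3 gives $1/\hat n\le\alpha/(mp_j)\le4\alpha\psi(Z_j)/m$. By Lemma 1 and tightness of the $S_j$,

$$\mathrm{FDR}\le\mathbb E\min\Big\{1,\ \frac{4\alpha}m\sum_{j\in\mathcal H_0}\psi(S_j)\Big\}+o(1).$$

For $k\ge0$, let $\nu_k$ be the law of $(j,\lambda)$, where $j$ is uniform on $\mathcal H_0$ and $\lambda$ is independent with density $2\rho\lambda$ on $[\sqrt{k/\rho},\sqrt{(k+1)/\rho}]$. Define $G_k=\int e^{\lambda S_j-\lambda^2/2}\,d\nu_k$. Then

$$\frac{4\alpha}m\sum_{j\in\mathcal H_0}\psi(S_j)\le x\sum_{k\ge0}G_k.$$

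This series converges uniformly when $(S_j)_j$ ranges over a bounded set. Using tightness again, we obtain

$$\limsup_T\mathrm{FDR}\le\sum_{k\ge0}\limsup_T\mathbb E\min\{1,xG_k\}.\tag{5}$$

### Step 2: Decay of a Fractional Moment

Fix $k$ and put

$$M_t=\int\exp\Big(\frac\lambda{\sqrt T}\sum_{n\le t}z_{n,j}-\frac{\lambda^2t}{2T}\Big)\,d\nu_k,$$

so that $M_0=1$ and $M_T=G_k$. Let $\tilde\nu$ be the probability measure obtained by weighting $\nu_k$ with the integrand of $M_{t-1}$. It is $\Omega_{t-1}$-measurable. Since $\lambda$ and $z_{t,j}$ are bounded, $M_t/M_{t-1}=1+\eta_t$ with

$$\eta_t=\frac1{\sqrt T}\int\lambda z_{t,j}\,d\tilde\nu+\frac1{2T}\int\lambda^2(z_{t,j}^2-1)\,d\tilde\nu+O(T^{-3/2}),$$

where the remainder has a deterministic bound. Therefore $\mathbb E[\eta_t\mid\Omega_{t-1}]=O(T^{-3/2})$ and

$$\mathbb E[\eta_t^2\mid\Omega_{t-1}]=\frac1T\iint\lambda\lambda'\rho_t(j,j')\,d\tilde\nu\,d\tilde\nu+O(T^{-3/2})\ge\frac kT-O(T^{-3/2}).$$

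Taylor expansion gives $\mathbb E[\sqrt{1+\eta_t}\mid\Omega_{t-1}]\le1-k/(8T)+O(T^{-3/2})$. Iterating over $t$, we get

$$\mathbb EG_k\to1,\qquad \limsup_T\mathbb E\sqrt{G_k}\le e^{-k/8}.$$

### Conclusion

Because $\min\{1,y\}\le\min\{y,\sqrt y\}$, the $k$-th term of (5) is at most $\min\{x,\sqrt x\,e^{-k/8}\}$. Splitting the sum at $k_0=\lceil4\log(1/x)\rceil$ gives

$$\limsup_T\mathrm{FDR}\le k_0x+\frac x{1-e^{-1/8}}\le x\big(10+4\log(1/x)\big).\qquad∎$$

## C Proof of Proposition 2

We have $\tau\le s_K\le\frac{65}{64}(s+\sqrt s+\tau)$ and $\tau\ge\log2$. Take $s\ge10^3$, and take $C_s$ so large that (3) implies $u\ge10^7s_K$. Then $\delta_k\le10^{-5}$ for every $k$, so Lemma 2 applies.

### Step 1: Reduction to Normal Increments

Consider the version of Algorithm 1 in which the increments on each interval have exactly their limiting normal law, given the past. On $[0,r_K]$, the correlations are $1/(1+\kappa)$. On later intervals, they are given by Lemma 2.

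The positions at $r_K,\dots,r_0$ in the bandit experiment converge jointly in distribution to those of this version. This follows by induction over the looks, for two reasons. First, there are finitely many possible families of clusters, and Lemma 2 applies to each. Second, the chosen family is a locally constant function of the past positions outside a Lebesgue-null set, and the limiting positions have a joint density.

We work with the normal version from now on. Let $N_k$ be the total potential, at time $r_k$, of the clusters formed at that time.

Suppose that $N_0>0$. Then some cluster $Q$ lies in a bin $[x,x+1/\ell)$ at time $1$, and by Lemma 3,

$$v_0\le V_1(Q)\le\frac{e^{-2}v_0\alpha|Q|}m\,e^{\sqrt2}\psi(x)<\frac{v_0\alpha|Q|}{m\bar\Phi(x)}.$$

Thus at least $|Q|$ of the $p$-values are strictly below $\alpha|Q|/m$. The event that $p_{(n)}<\alpha n/m$ for some $n$ is open and forces a rejection. Lemma 1 and the portmanteau theorem give

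$$\liminf_T\mathrm{FDR}\ge\mathbb P(N_0>0).\tag{6}$$

### Step 2: Single Arms Have Small Potential

The total potential at time $0$ is

$$\mu=e^{-2}v_0\alpha u/2.$$

By the Cauchy–Schwarz inequality, every arm kept at a look has position at most

$$3\ell+\sum_k\big(\sqrt2\ell h_k+\sqrt{h_ks_k}\big)\le3\ell+\frac\ell{\sqrt2}+\sqrt{65s_K/2}\le5\ell.$$

Its potential is therefore at most $(u/2m)e^{5\sqrt2u}\le\omega$, where $\omega=e^{9u}/m$. Also $\mu/m\le\omega$. Since $m\ge e^{12u}$,

$$e^{2u}\omega\le e^{-u}\le v_K.\tag{7}$$

In particular, every cluster formed at time $r_k$ has potential in $[v_k,2v_k]$.

### Step 3: First Moment

The potential of each arm is a martingale along the looks. Hence $\mathbb EN_k\le\mu$, and it remains to bound the expected potential of the discarded arms.

*The first look.* Tilting by $\mathcal E_\lambda(B_j(r_K))$ gives $B_j(r_K)$ a mean in $[\ell/2,\sqrt2\ell]$ and variance at most one. Restricting to $[\ell/4,3\ell]$ therefore loses at most $2\bar\Phi(\ell/4)\mu\le e^{-u/32}\mu$ in expectation. This interval meets at most $4u$ bins. By the definition of $K$, cutting loses at most

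$$4uv_K=8e^{2}e^{-(s_K-s-\tau)}\mu\le8e^{2-\sqrt s}\mu.$$

*Later looks.* Condition on the past at time $r_k$, where $k\ge1$. Fix a cluster $Q$, and write $V=V_{r_k}(Q)$ and $V'=V_{r_{k-1}}(Q)$. Under tilting, the increment of an arm is $\mathcal N(\lambda h_k,h_k)$. The restriction on increments thus loses at most $2\bar\Phi(\sqrt{s_k})V\le e^{-s_k/2}V$ in expectation.

The cluster started in one bin, and $uh_k\le s_k^3/4$. The number of bins occupied by its kept arms is therefore at most

$$2\big(\sqrt2\,uh_k+\sqrt{uh_ks_k}\big)+3\le s_k^3.$$

So cutting loses at most $\min\{V',s_k^3v_{k-1}\}$.

By (2), tilting by the increment of any arm in $Q$ gives $U_Q$ a mean of at least $\ell\sqrt{h_k\delta_k}=\sqrt{s_k}/2$. Hence

$$\begin{aligned}
\mathbb E\min\{V',s_k^3v_{k-1}\}
&\le\mathbb E\big[V'\,\mathbb 1[U_Q\le\sqrt{s_k}/4]\big]+s_k^3v_{k-1}\,\mathbb P\big(U_Q>\sqrt{s_k}/4\big)\\
&\le\big(V+s_k^3v_{k-1}\big)e^{-s_k/32}\\
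&\le2s_k^3e^{-s_k/64}\,V.
\end{aligned}$$

The last line uses $v_{k-1}=e^{s_k/65}v_k\le e^{s_k/65}V$.

Summing over clusters and looks, and using $u\ge s$, we obtain

$$\mathbb EN_0\ge(1-\epsilon_s')\mu,\qquad \epsilon'_s=e^{-s/32}+8e^{2-\sqrt s}+\sum_{k\ge1}\big(e^{-s_k/2}+2s_k^3e^{-s_k/64}\big).\tag{8}$$

Here $\epsilon_s'\to0$ as $s\to\infty$.

### Step 4: Second Moment

Let $\gamma_k$ be the value of $\gamma$ in Lemma 2 for $\delta=\delta_k$. Put $\zeta_k=2uh_k\gamma_k$ and $\bar\zeta_k=\zeta_1+\dots+\zeta_k$. Then

$$\zeta_k=\frac{s_k\gamma_k}{2\delta_k}\le s_k\Big(\frac1{\kappa\delta_k}+128\delta_k\Big)\le s_k\Big(\frac u{33\kappa s_K}+128\delta_k\Big).$$

We use this inequality in two ways. First, $u\le\kappa s_K/16$, $\delta_k\le10^{-5}$, and $\sum_{i\le k}s_i\le65s_k$ give

$$\bar\zeta_k\le s_k/4.\tag{9}$$

Second, the definition of $\delta_k$ and $\sum_{k\ge1}1/s_k=64/s$ give, after enlarging $C_s$,

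$$\bar\zeta_K\le\frac{2u}\kappa+128\Big(\frac{64}s+\frac{65\cdot33\,s_K^2}u\Big)\le\frac{2u}\kappa+\frac{8192}s+\frac{C_s\tau^2}u.\tag{10}$$

Consider two arms whose increments have correlation $\varrho\ge0$ over an interval of length $h$. By the product formula and $\lambda\lambda'\le2u$, the product of their potentials grows in conditional expectation by a factor of at most $e^{2uh\varrho}$.

On the first interval, separating distinct pairs from diagonal terms and using (7) gives

$$\mathbb EN_K^2\le e^{2u/\kappa}\mu^2+e^{2u}\mu^2/m\le e^{2u/\kappa}\mu^2+v_K\mu.$$

On $(r_k,r_{k-1}]$, the factor is at most $e^{\zeta_k}$ for arms in different clusters. It is at most $e^{\zeta_k+s_k/2}$ for distinct arms in one cluster, and at most $e^{2u}$ for a diagonal term. Discarding arms only decreases the total. By Step 2,

$$\begin{aligned}
\mathbb E[N_{k-1}^2\mid\text{past at }r_k]
&\le e^{\zeta_k}N_k^2+e^{\zeta_k+s_k/2}\,2v_kN_k+e^{2u}\omega N_k\\
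&\le e^{\zeta_k}\big(N_k^2+3e^{-s_k/2}N_k\big).
\end{aligned}$$

Iterating this inequality and applying (9), we obtain for large $s$

$$\mathbb EN_0^2\le e^{\bar\zeta_K}\big(e^{2u/\kappa}\mu^2+v_K\mu\big)+3\mu\sum_{k=1}^Ke^{\bar\zeta_k-s_k/2}\le e^{\bar\zeta_K+2u/\kappa}\mu^2+2\mu.\tag{11}$$

### Conclusion

The Cauchy–Schwarz inequality gives $\mathbb P(N_0>0)\ge(\mathbb EN_0)^2/\mathbb EN_0^2$. By (8), (10), and (11),

$$\mathbb P(N_0>0)\ge\frac{(1-\epsilon_s')^2\,e^{-8192/s}}{\exp(4u/\kappa+C_s\tau^2/u)+4e^{s+2}/(\alpha u)}.$$

Together with (6), this proves (4) once $C_s\ge4e^{s+2}$. ∎

## D Proofs of Theorems 2–4

### Proof of Theorem 2

By (1), every algorithm in $\mathcal B_\kappa$ satisfies $\rho_t(i,j)\ge1/(1+\kappa)\ge1/(2\kappa)$. Theorem 1 with $\rho=1/(2\kappa)$, together with $1+\log m\le3\log m$, gives $F\le56\alpha L$.

For the lower bound, fix $s$ with $\epsilon_s\le1/2$, so that $C_s$ is a universal constant. Set

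$$u=\min\{L/50,\ 4C_s/\alpha\}.$$

**Step 1: Check of Condition (3).** Since $\log(e+1/\alpha)\le3\tau$, we have $L\le\min\{\log m,3\kappa\tau\}$. This gives the upper bound in (3).

The function $\kappa\mapsto\kappa\log(e+1/(\alpha\kappa))$ is increasing. For $\kappa\ge C_0\geq 7$, its value is therefore at least

$$C_0\max\{1,\ \tau-\log C_0\}\ge\frac{C_0\tau}{1+\log C_0}.$$

Also $\log m\ge C_0\tau$ and $1/\alpha\ge\tau$. A sufficiently large universal $C_0$ thus ensures $u\ge4C_s\tau$.

**Step 2: Evaluation of (4).** Proposition 2 gives

$$F\ge\frac{\alpha u/2}{\big(\sqrt{\alpha u}\,e^{4u/\kappa}\big)\big(\sqrt{\alpha u}\,e^{C_s\tau^2/u}\big)+C_s}.$$

We show that both factors in the denominator are bounded by universal constants.

Put $y=\alpha\kappa$. Then $\alpha u\le\min\{4C_s,\ y\log(e+1/y)\}$ and $e^{4u/\kappa}\le(e+1/y)^{2/25}$. So the first factor is bounded over $y>0$.

If $u\ge\tau^2$, the second factor is at most $2\sqrt{C_s}\,e^{C_s}$. If $u<\tau^2$, then $u\ge4C_s\tau$ shows that it is at most $\tau e^{-\tau/2}e^{\tau/4}\le2$.

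Hence $F$ is at least a universal multiple of $\alpha u$, and $\alpha u\ge\min\{1,\alpha L\}/50$. ∎

### Proof of Theorem 3

Let $\Lambda=\alpha\min\{\kappa,\log m\}$. The upper bound of Theorem 2 gives $F\le56\Lambda\log(e+1/\Lambda)$, which proves the first implication.

For the second, fix $s$ with $1-\epsilon_s>q$ and take $u=\sqrt\Lambda/\alpha$. As $\Lambda\to\infty$, we have $\kappa\to\infty$ and $\alpha u\to\infty$. Moreover, $u/\kappa$, $u/\log m$, $\tau/u$, and $\tau^2/u$ are all $O(\Lambda^{-1/2})$, uniformly in $\alpha$. Thus (3) holds for large $\Lambda$, and the right side of (4) tends uniformly to $1-\epsilon_s$. ∎

### Proof of Theorem 4

Choose $s$ so large that $\epsilon_s\le\epsilon/2$ and $s/64\ge\sqrt s+\tau$. Then $K=1$, so the allocation depends on the data only through the look at time $r_1$. Take $\kappa=\log m$ and $u=\sqrt{\log m}$. Condition (3) holds for large $m$, and the right side of (4) tends to $1-\epsilon_s$.

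Modify the algorithm so that it forms no clusters if more than $m/\kappa^2$ arms have position at least $\ell/4$ at time $r_1$. By Markov's inequality, this event has limiting probability at most $\kappa^2e^{-u/32}$, which tends to zero as $m\to\infty$. The modification therefore preserves the required FDR for large $m$.

The sum of the weights is now always at most $m+\kappa+m/\kappa$, and every weight is at least one. Hence every action has probability at least $(1-\epsilon)/(m+1)$ for large $m$. ∎

## E Proof of Theorem 5

**Proof of (i).** Fix $\epsilon>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ below $c^{\mathrm S}-2\epsilon$ and to $0$ above $c^{\mathrm S}-\epsilon$. With $\xi$ standard normal, put

$$H(r,x)=\prod_{j\in\mathcal H_0}\mathbb E\,\chi\big(x_j+\sqrt{1-r}\,\xi\big).$$

This function has bounded derivatives. It satisfies $\partial_rH+\frac12\sum_j\partial_j^2H=0$ and $\partial_i\partial_jH\ge0$ for $i\ne j$.

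Since $\rho_t(j,j)=1$ and $\rho_t(i,j)\ge0$, Taylor expansion shows that $\mathbb EH(t/T,\ T^{-1/2}\sum_{n\le t}z_n)$ decreases by at most $O(T^{-3/2})$ per period. Hence

$$\liminf_T\mathbb P\Big(\max_{j\in\mathcal H_0}S_j\le c^{\mathrm S}-\epsilon\Big)\ge H(0,0)\ge\Phi(c^{\mathrm S}-2\epsilon)^m.$$

Apply Lemma 1 and let $\epsilon\to0$.

**Proof of (ii).** Put

$$w=\frac\kappa{2(1+\kappa)}\in\Big(\frac14,\frac12\Big),\qquad \vartheta=\frac w{w+1/4}.$$

Allocate uniformly until time $1/2$. Call the $\lfloor m^\vartheta\rfloor$ arms with the largest positions the *leaders*, breaking ties by index. Afterwards, give the leaders weight $1$ and all other actions weight $\kappa$. As in Step 1 of Appendix C, we may pass to normal increments.

By (1), the increment of an arm on each half is a bounded multiple of one common standard normal variable plus an independent term. The independent terms have variance $1/4$, except that the leaders have variance $w$ on the second half. On the first half, the common contribution is the same for all arms, so it does not affect the ranking.

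Among $m$ independent standard normal variables, the $\lfloor m^\vartheta\rfloor$-th largest is $(\sqrt{1-\vartheta}+o_{\mathrm p}(1))\sqrt{2\log m}$. The largest of $\lfloor m^\vartheta\rfloor$ fresh ones is $(\sqrt\vartheta+o_{\mathrm p}(1))\sqrt{2\log m}$. Therefore, as $m\to\infty$,

$$\frac{\max_jB_j(1)}{\sqrt{2\log m}}\ge\sqrt{\frac{1-\vartheta}4}+\sqrt{\vartheta w}-o_{\mathrm p}(1)=\sqrt{w+\frac14}-o_{\mathrm p}(1).$$

Now consider the normal vector that defines $c^{\mathrm D}$. Its covariance is deterministic up to a permutation of the arms, and its common factors contribute $O_{\mathrm p}(1)$. Its independent terms have variance $w+1/4$ for the leaders and $1/2$ for the other arms. Since $\vartheta(w+1/4)=w<1/2$, a union bound gives

$$c^{\mathrm D}\le\big(\sqrt{1/2}+o(1)\big)\sqrt{2\log m}.$$

Because $w+1/4>1/2$, the rejection probability tends to one. ∎
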